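# On Monotone Lower Confidence Bands for the Optimal Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal welfare cannot rise when outcomes fall. We ask whether a lower confidence band (LCB) for it can share this property, or at least keep its coverage when outcomes are understated. No band that is efficient under the margin assumption can. For regular bands and a finite family of policies, a single inequality characterizes the limit distributions that remain possible, and it forces the least-favorable critical value of moment inequality tests. In finite samples, for policies built from covariate cells, the minimax length of a monotone LCB has the order of the Rademacher complexity of the policy class plus $N^{-1/2}$. This holds even when treatment effects are bounded away from zero. When the average understatement is at most $\varepsilon$, there are $J$ cells, and the margin exponent is $\delta$, the minimax length has order $N^{-1/2}+\sqrt{J/N}\,\varepsilon^{\delta/(2+2\delta)}$ for $\varepsilon$ above an explicit threshold. A simple band attains this rate without knowing $\delta$.

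Keywords: policy learning, optimal welfare, lower confidence band, monotonicity, margin assumption, moment inequalities, convolution theorem

## 1 Introduction

Inference on the welfare of the best treatment policy (Manski, 2004; Kitagawa and Tetenov, 2018) is difficult when several policies are nearly tied (Hirano and Porter, 2012). Cross-fitting, sequential evaluation, subsample aggregation and smoothing all match an oracle when the best policy is well separated (Luedtke and van der Laan, 2016; Shi, Lu, and Song, 2020; Whitehouse, Austern, and Syrgkanis, 2025). Ponomarev and Semenova (2024) show that near a tie, a worse *policy* can give a higher lower confidence band (LCB). They propose inverting a moment inequality test, either with a least-favorable critical value or with the moment selection of Andrews and Soares (2010). Comparing these two proposals suggests a companion question: can worse *outcomes* give a higher LCB? With moment selection they can, because depressing a rival policy removes it from the critical value. An agency that loses earnings records, and conservatively enters zeros for them, may thereby certify a higher welfare. Is this a defect of particular procedures, or is it unavoidable?

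We show that it is unavoidable for every efficient band, and we determine the cost of removing it. First, we prove a convolution theorem in which the limit laws of a band at different well-separated distributions must share one error probability $\alpha$. Second, we show that monotone bands must pay for the full complexity of the policy class, however strong the margin. With $J$ cells, their minimax length is of order $\sqrt{J/N}$, while unrestricted bands achieve $N^{-1/2}+J/N$. Third, we find the minimax length when the amount of understatement is limited. The finite-sample lower bounds rest on a coupling that turns a sample with no treatment effects into a sample with well-separated effects and higher optimal welfare, only by lowering outcomes.

The closest earlier results are due to Lehmann (1952) and Lehmann, Romano, and Shaffer (2005), who show that the maximum test with a least-favorable critical value is maximin among monotone tests. They have a fixed number of hypotheses, each with its own statistic, which can be sent to $-\infty$ without affecting the others. We borrow their idea of pushing competitors down. Here, however, policies share observations, a band is an arbitrary function of the raw data, the class may grow with the sample, and the push may be small. Our robustness requirement is also an instance of a monotone adversary (Feige and Kilian, 2001). Moitra, Perry, and Wein (2016) show that such an adversary moves the threshold for community detection. Larsen, Pabbaraju, and Shetty (2026) show that inserting correctly labeled points harms optimal classifiers but not those justified by uniform convergence. The minimax loss in their model is at most logarithmic, whereas ours can be polynomial. We know of no earlier lower bounds of this kind for inference on welfare.

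Section 2 sets up the problem and Section 3 states the results. Section 4 gives a numerical illustration and Section 5 concludes. Proofs are in Appendix A.

## 2 Setup

### 2.1 Assumptions

We observe an i.i.d. sample $(X_i,D_i,Y_i)_{i=1}^N$ of a covariate $X\in\mathcal X$, a treatment $D\in\{0,1\}$ and an outcome $Y$.

**Assumption 2.1** (Randomized trial). *Treatment is independent of the potential outcomes given $X$. The probabilities $\pi_d(x)=P(D=d\mid X=x)$ are known and at least $\kappa>0$. The outcome lies in $[0,1]$.*

Let $\mathcal P$ be the set of all distributions of $(X,D,Y)$ with these propensities and this outcome range. Write $m(d,x)=\mathbb E[Y\mid D=d,X=x]$ and $\tau(x)=m(1,x)-m(0,x)$. We identify a policy $G\subseteq\mathcal X$ with its indicator $G(x)$. Its welfare and the optimal welfare are

$$W_G=\mathbb E[m(G(X),X)],\qquad W^*=\mathbb E[\max(m(1,X),m(0,X))],$$

and $G^*$ denotes an optimal policy. Coverage is required on all of $\mathcal P$. The following condition (Tsybakov, 2004) is used only to evaluate length.

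**Assumption 2.2** (Margin assumption). *For some $\delta>0$ and $\eta\in(0,1/2]$, $P(|\tau(X)|<t)\le(t/\eta)^\delta$ for all $t\ge0$.*

If $|\tau(X)|\ge\eta$ almost surely, Assumption 2.2 holds for every $\delta$.

### 2.2 Monotone and Robust Lower Confidence Bands

Fix $\alpha\in(0,1/2)$. A band $L$ is a function of the sample and of an independent random seed, which allows random sample splits. It is *valid* if $P(L>W^*(P))\le\alpha$ for all $P\in\mathcal P$. It is *monotone* if it is non-decreasing in each $Y_i$.

An *$\varepsilon$-understatement*, for $\varepsilon\in[0,1]$, is a possibly randomized rule that sees the sample, but not the seed, and reports outcomes $\widetilde Y_i$ with

$$0\le\widetilde Y_i\le Y_i,\qquad \frac1N\sum_{i=1}^N(Y_i-\widetilde Y_i)\le\varepsilon. \tag{1}$$

Let $\widetilde L$ be the band computed from $(X_i,D_i,\widetilde Y_i)_{i=1}^N$. The band is *$\varepsilon$-robust* if $P(\widetilde L>W^*(P))\le\alpha$ for all $P\in\mathcal P$ and all $\varepsilon$-understatements. Thus $0$-robust means valid, and a valid monotone band is $1$-robust. The asymptotic versions of these properties require the limit superior of the worst-case error probability to be at most $\alpha$.

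If every outcome is lowered independently by one fixed rule, the reported sample is i.i.d. from a distribution with no larger $W^*$, and every valid band still covers. The difficulty comes entirely from understatement that depends on the realized sample.

We measure length on honestly reported data. For $\mathcal M\subseteq\mathcal P$, the minimax length is

$$\ell_N(\varepsilon,\mathcal M)=\inf_{L\ \varepsilon\text{-robust}}\ \sup_{P\in\mathcal M}\mathbb E_P(W^*(P)-L)_+ . \tag{2}$$

It is non-decreasing in $\varepsilon$ and in $\mathcal M$. Our finite-sample bands use the unbiased estimator

$$\widehat W_G=\frac1N\sum_{i=1}^N\frac{Y_i1\{D_i=G(X_i)\}}{\pi_{D_i}(X_i)}=\widehat W_\emptyset+\frac1N\sum_{i=1}^N\Gamma_iG(X_i),\qquad \Gamma_i=\frac{(2D_i-1)Y_i}{\pi_{D_i}(X_i)},$$

and the constant $c_\alpha=3\kappa^{-1}\sqrt{\log(2/\alpha)}$. Suprema over policies are assumed measurable.

## 3 Theoretical Results

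### 3.1 A Convolution Theorem for Robust Bands

Fix $\varepsilon\in(0,1]$ and a distribution $Q\in\mathcal P$ at which all policies tie, so that $m(1,x)=m(0,x)=m(x)$. Assume $\inf_xm(x)>0$. Let $\mathcal G$ be a finite family of policies, no two of which agree $Q$-almost surely, and put

$$\psi_G=m(X)+\frac{1\{D=G(X)\}}{\pi_D(X)}(Y-m(X)).$$

Let $Z=(Z_G)_{G\in\mathcal G}\sim N(0,\Sigma)$, where $\Sigma_{GG'}=\mathrm{Cov}_Q(\psi_G,\psi_{G'})$. Assume $\sigma_G^2=\Sigma_{GG}>0$.

Obtain $Q_G$ from $Q$ by replacing $Y$ with zero, with probability $\varepsilon/2$, whenever $D\ne G(X)$. Under $Q_G$, the unique optimal policy is $G$ and $|\tau|=\varepsilon m/2$ is bounded away from zero. The optimal welfare is still $W^*(Q)$, and its efficiency bound is $\sigma_G^2$ (Luedtke and van der Laan, 2016).

A sequence of bands $L_N$ is *regular at $P$ with limit $\Lambda$* if

$$\sqrt N\,(L_N-W^*(P_N))\Rightarrow\Lambda\quad\text{under }P_N$$

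along every sequence $dP_N=(1+s/\sqrt N)\,dP$ in $\mathcal P$ with $s$ fixed and bounded.

**Theorem 1** (Attainable limit distributions).

*(1) Let $L_N$ be regular at $Q_G$ for each $G\in\mathcal G$. Then its limit at $Q_G$ is the law of $Z_G-K_G$, where $K_G$ is independent of $Z_G$ and has some distribution function $F_G$. Moreover,*

$$\liminf_{N\to\infty}\ \sup_{\varepsilon\text{-understatements}}Q\big(\widetilde L_N>W^*(Q)\big)\ \ge\ \mathbb E\Big[\max_{G\in\mathcal G}F_G(Z_G)\Big]. \tag{3}$$

*In particular, if $L_N$ is asymptotically $\varepsilon$-robust, then*

$$\mathbb E\Big[\max_{G\in\mathcal G}F_G(Z_G)\Big]\le\alpha. \tag{4}$$

*(2) Conversely, let $(F_G)_{G\in\mathcal G}$ be distribution functions satisfying (4). There is an asymptotically valid sequence of bands, monotone for all large $N$, that is regular at each $Q_G$ with the corresponding limit.*

The variable $K_G$ acts as a possibly random critical value. Coverage at $Q_G$ requires only $\mathbb E[F_G(Z_G)]\le\alpha$, for each $G$ separately. Robustness puts a maximum inside the expectation, and it does so for every fixed $\varepsilon>0$.

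Suppose $K_G=c\,\sigma_G$. Then (4) says that $c$ is at least the $(1-\alpha)$-quantile of $\max_GZ_G/\sigma_G$. This is the least-favorable critical value in Remark 4 of Ponomarev and Semenova (2024), evaluated at the tied distribution $Q$. It has to be used at $Q_G$, even though all other policies are then worse by a fixed amount.

Now suppose that at each $Q_G$ the band equals the oracle band $N^{-1}\sum_i\psi_G(X_i,D_i,Y_i)-z_{1-\alpha}\sigma_G/\sqrt N$ up to $o_P(N^{-1/2})$. Under their usual conditions, this holds for cross-fit and sequential bands and for generalized moment selection. Such a band is regular with $K_G=z_{1-\alpha}\sigma_G$. By (3), its error probability can be driven to at least

$$P\Big(\max_{G\in\mathcal G}Z_G/\sigma_G>z_{1-\alpha}\Big). \tag{5}$$

This exceeds $\alpha$ as soon as two of the $Z_G$ have correlation below one.

### 3.2 Minimax Length of Monotone Bands

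We now drop regularity and let the policy class depend on $N$. For a covariate distribution $\mu$ and a non-empty class $\mathcal G$, let $\mathcal M(\mu,\mathcal G)$ contain all $P\in\mathcal P$ with $X\sim\mu$, an optimal policy in $\mathcal G$, and $|\tau(X)|\ge1/7$ almost surely. With independent random signs $\zeta_i$, define the empirical and population Rademacher complexities

$$\widehat{\mathcal R}_N=\mathbb E_\zeta\sup_{G\in\mathcal G}\frac1N\sum_{i=1}^N\zeta_iG(X_i),\qquad \mathcal R_N(\mathcal G)=\mathbb E_\mu\widehat{\mathcal R}_N .$$

**Theorem 2** (The cost of monotonicity).

*(1) The band $L=\sup_{G\in\mathcal G}\widehat W_G-2\widehat{\mathcal R}_N/\kappa-c_\alpha/\sqrt N$ is valid and monotone. For a constant $C$ depending only on $(\kappa,\alpha)$,*

$$\sup_{P\in\mathcal M(\mu,\mathcal G)}\mathbb E_P(W^*-L)_+\le C\big(\mathcal R_N(\mathcal G)+N^{-1/2}\big).$$

*(2) Suppose each $G\in\mathcal G$ is a union of cells of a partition $A_1,\dots,A_J$, and $N\mu(A_j)\ge64\log(2J)$ for all $j$. For an absolute constant $c>0$,*

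$$\ell_N(1,\mathcal M(\mu,\mathcal G))\ge c\big(\mathcal R_N(\mathcal G)+N^{-1/2}\big).$$

Part (1) is the standard uniform convergence bound (Bartlett and Mendelson, 2002), and it makes no use of the margin. Part (2) shows, class by class, that no monotone band improves on its order. For a class that is not built from cells, part (2) applies to any subclass that is.

**Corollary 1** (Two policy classes). *The following hold with constants depending only on $(\kappa,\alpha)$.*

*(1) Let $\mu$ be uniform on $J$ points, let $\mathcal G$ contain all policies, and let $N\ge64J\log(2J)$. Then*

$$\ell_N(1,\mathcal M(\mu,\mathcal G))\asymp\sqrt{J/N},\qquad \ell_N(0,\mathcal M(\mu,\mathcal G))\lesssim N^{-1/2}+J/N.$$

*(2) Let $\mu$ be uniform on $[0,1]^2$, and let $\mathcal G$ contain the closed upper sets, those for which $x\in G$ and $x'\ge x$ imply $x'\in G$. For large $N$,*

$$\ell_N(1,\mathcal M(\mu,\mathcal G))\asymp N^{-1/2}(\log N)^{3/4},\qquad \ell_N(0,\mathcal M(\mu,\mathcal G))\asymp N^{-1/2}.$$

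With $J\asymp\sqrt N$, monotonicity therefore lengthens the best band by a factor of order $N^{1/4}$. The second class is, up to reversing an axis, the class of shape-restricted allocations used by Mbakop and Tabord-Meehan (2021). For it, a root-$N$ band exists but a monotone root-$N$ band does not.

The lower bound uses the unknown baseline. Start from a sample with no treatment effects, choose the policy that was lucky, and lower the outcomes in the arms it does not use. Selection by itself leaves a trace, because the retained arms are less dispersed than honest data would be. We give the original distribution a random baseline in each cell, with exactly the variance that is missing. The luck of the retained arms then has the same distribution as a true difference in means.

### 3.3 Limited Understatement under the Margin Assumption

When $\varepsilon$ is small, only small treatment effects can be manufactured, and the margin becomes useful again. Let $\mathcal X=\{1,\dots,J\}$ with $J\ge2$. Let $\mathcal M(\delta,\eta)$ contain all $P\in\mathcal P$ that satisfy Assumption 2.2, with arbitrary cell probabilities.

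Let $\widehat p_j$ be the sample share of cell $j$, and put

$$\widehat\theta_j=\frac1N\sum_{i=1}^N\Gamma_i1\{X_i=j\},\qquad \nu_j^2=\frac{2\widehat p_j}{\kappa N},\qquad B_\lambda=\sum_{j:\,\widehat p_j>0}\frac{\nu_j^2}{\nu_j+\lambda|\widehat\theta_j|}.$$

The proposed band is

$$L_\varepsilon=\max_{G\subseteq\mathcal X}\widehat W_G-\min_{0\le\lambda\le1}\Big\{B_\lambda+\frac{\lambda\varepsilon}\kappa\Big\}-\frac{c_\alpha}{\sqrt N}. \tag{6}$$

**Theorem 3** (Minimax length under limited understatement). *There is a constant $C$, depending only on $(\kappa,\alpha,\delta,\eta)$, such that the following statements hold.*

*(1) For every $\varepsilon\in[0,1]$, the band $L_\varepsilon$ is $\varepsilon$-robust, and*

$$\sup_{P\in\mathcal M(\delta,\eta)}\mathbb E_P(W^*-L_\varepsilon)_+\le C\Big(N^{-1/2}+\sqrt{J/N}\;\varepsilon^{\frac{\delta}{2+2\delta}}+(J/N)^{\frac{1+\delta}{2+\delta}}\Big).$$

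*(2) If $C\,(J\log(2J)/N)^{\frac{1+\delta}{2+\delta}}\le\varepsilon\le1$, then*

$$\ell_N(\varepsilon,\mathcal M(\delta,\eta))\asymp N^{-1/2}+\sqrt{J/N}\;\varepsilon^{\frac{\delta}{2+2\delta}}, \tag{7}$$

*with constants depending only on $(\kappa,\alpha,\delta,\eta)$.*

The penalty $B_\lambda$ is a gradual form of moment selection. It discounts a cell as its estimated effect moves away from zero, but at a slope of at most $\lambda$. The term $\lambda\varepsilon/\kappa$ then covers any discount that understatement could buy. Optimizing over a Lipschitz constant in this way is familiar from Wasserstein-robust optimization (Mohajerin Esfahani and Kuhn, 2018). The band uses neither $\delta$ nor $\eta$.

### 3.4 Implications and Open Questions

**Remark 1** (A secret sample split does not help). Suppose a policy is learned consistently on a random part of the sample, with a welfare gap that is $o_P(N^{-1/2})$, and is evaluated efficiently on the remaining share $\gamma\in(0,1)$. The resulting band is regular at $Q_G$, with $K_G/\sigma_G\sim N(z_{1-\alpha}/\sqrt\gamma,\ 1/\gamma-1)$. Each $F_G(Z_G)$ has mean $\alpha$ and is the same strictly increasing function of $Z_G/\sigma_G$. Hence (4) fails whenever two of the $Z_G$ have correlation below one, although the understatement never sees the split.

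**Remark 2** (VC classes). If $\mathcal G$ has VC dimension $v\ge1$, then $\mathcal R_N(\mathcal G)\lesssim\sqrt{v/N}$ for every $\mu$ (Boucheron, Lugosi, and Massart, 2013, Chapter 13). Corollary 1(1) applies to the uniform distribution on a shattered set. So for $N\ge64v\log(2v)$, the minimax length of monotone bands, in the worst case over $\mu$, has order $\sqrt{v/N}$. The faster regret rates that a margin brings to policy learning (Kitagawa and Tetenov, 2018) have no counterpart here.

**Remark 3** (Scope). The lower bounds continue to hold when the propensity score is unknown, but our bands use it. The band in Theorem 1(2) is tailored to $Q$ and serves to show that (4) is sharp. We do not determine the minimax length when the cell-size condition of Theorem 2(2) fails, or when $\varepsilon$ is below the threshold in Theorem 3(2). The results concern the level of welfare, since the gain over treating no one is not monotone in control outcomes.

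## 4 Numerical Illustration

Consider $J$ equally likely cells, $\pi_1=1/2$, an outcome independent of $(X,D)$ under $Q$, and all $2^J$ policies. Then

$$\max_GZ_G/\sigma_G=J^{-1/2}\sum_{j=1}^J\max(\xi_{j0},\xi_{j1})$$

for independent standard normal $\xi_{jd}$. This variable has mean $0.564\sqrt J$ and variance $0.682$. Table 1 evaluates Theorem 1 at $\alpha=0.05$, for which the oracle critical value is $1.645$. The values $J=5$ and $J=12$ match the numbers of earnings bins and education levels in the JTPA analysis of Ponomarev and Semenova (2024). No JTPA data are used.

**Table 1: Robustness and efficiency with $J$ equal cells**

| $J$ | 1 | 5 | 12 | 60 |
|---|---|---|---|---|
| Smallest robust common critical value | 1.95 | 2.6 | 3.3 | 5.7 |
| Error probability (5) of an efficient band | 0.098 | 0.32 | 0.65 | above 0.99 |

*Notes.* The first column uses the exact limit distribution. The others use a normal approximation to the sum.

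With twelve cells, a robust band must roughly double its critical value. An efficient 95% band can be made to exceed the optimal welfare more often than not by losing an arbitrarily small fixed share of the records in a large sample.

## 5 Conclusion

Least-favorable critical values look wasteful when one policy is clearly the best, and this is the usual argument for moment selection (Hansen, 2005; Andrews and Soares, 2010). But a clear winner can be produced by lowering outcomes. A band that never rewards lower outcomes must therefore pay for ties that the data appear to exclude. If the understatement is known to be limited, part of the benefit of the margin can be recovered, and (7) says how much.

## A Proofs

Section A.1 collects auxiliary statements. Section A.2 proves Theorem 1. Section A.3 contains the coupling. Sections A.4 to A.6 prove Theorem 2, Corollary 1 and Theorem 3.

### A.1 Auxiliary statements

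Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $\xi_1,\xi_2,\dots$ be independent standard normal variables. We use four standard facts (see Boucheron et al., 2013).

**(F1) Contraction.** For a finite set $\mathcal S\subset\mathbb R^n$ and independent symmetric integrable $\zeta_i$, the map $a\mapsto\mathbb E\max_{g\in\mathcal S}\sum_ia_ig_i\zeta_i$ is convex and even in each coordinate. It is therefore non-negative and non-decreasing in each $|a_i|$. By Jensen's inequality, its value for random signs is at most $1/\mathbb E|\xi_1|\le1.26$ times its value for standard normals.

**(F2) Cauchy–Schwarz.** For an event $\mathcal A$, $\mathbb E[T1_{\mathcal A}]\ge P(\mathcal A)\mathbb E[T]-\mathrm{sd}(T)/2$.

**(F3) Gaussian Poincaré inequality.** A $c$-Lipschitz function of a standard normal vector has standard deviation at most $c$.

**(F4) Bounded differences.** If $T$ is a function of $N$ independent variables, and changing one of them changes $T$ by at most $c/N$, then $P\big(T>\mathbb E[T]+c\sqrt{\log(1/\beta)/(2N)}\big)\le\beta$.

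Note also that $|\Gamma_i|\le1/\kappa$, $\mathbb E[\Gamma_i^2\mid X_i]\le2/\kappa$, and $\mathbb E|\widehat W_{G}-W_G|\le(\kappa N)^{-1/2}$.

**Lemma A.1** (Parametric bound). *Suppose $\mathcal M$ contains a distribution $P$ under which, for some $G$, the outcome given $(X,D)$ is Bernoulli$(1/2)$ if $D=G(X)$ and zero otherwise. Then $\ell_N(0,\mathcal M)\ge1/(32\sqrt N)$.*

*Proof.* Let $h=1/(8\sqrt N)$, and obtain $P'$ by replacing $1/2$ with $1/2-h$. Then $KL(P'\|P)\le4h^2$. By Pinsker's inequality, the two sample distributions are within $\sqrt{2Nh^2}<1/4$ in total variation. A valid band has $P'(L\le1/2-h)\ge1/2$, so $P(L\le1/2-h)\ge1/4$. Since $W^*(P)=1/2$, its length is at least $h/4$. ∎

### A.2 Proof of Theorem 1

Bars denote sample averages. Because the propensity score is known, $\mathbb E_P\psi_G=W_G(P)$ for every $P\in\mathcal P$.

**Step 1 (Local paths).** Let $Z_{N,G}=\sqrt N(\bar\psi_G-W^*(Q))$ and $Z_N=(Z_{N,G})_{G\in\mathcal G}$. For $h\in\mathbb R^{\mathcal G}$, put

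$$s_h=\sum_Gh_G(\psi_G-W^*(Q)),\qquad dQ_{N,h}=(1+s_h/\sqrt N)\,dQ.$$

The mean of $s_h$ given $(X,D)$ does not depend on $D$, so $Q_{N,h}\in\mathcal P$ for large $N$. The log-likelihood ratio of the sample is $h'Z_N-h'\Sigma h/2+o_Q(1)$.

Mark each observation independently with probability $\varepsilon/2$. Let $L_{N,G}$ be the band computed after setting $Y_i=0$ for the marked $i$ with $D_i\ne G(X_i)$. Put $T_{N,G}=\sqrt N(L_{N,G}-W^*(Q))$.

Under $Q_{N,h}$, the modified sample is i.i.d. from $(1+\tilde s/\sqrt N)\,dQ_G$, where $\tilde s$ is the conditional mean of $s_h$ given the modified observation. This path lies in $\mathcal P$, and its regression functions are uniformly within $O(N^{-1/2})$ of those of $Q_G$. For large $N$ its optimal policy is therefore $G$. The arms used by $G$ are not modified, so its optimal welfare is

$$\mathbb E_{Q_{N,h}}\psi_G=W^*(Q)+(\Sigma h)_G/\sqrt N .$$

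By regularity, $T_{N,G}-(\Sigma h)_G\Rightarrow\Lambda_G$ under $Q_{N,h}$, for a law $\Lambda_G$ that does not depend on $h$.

**Step 2 (Independence).** This step is the usual characteristic-function proof of the convolution theorem of Hájek (1970). Along a subsequence, $(T_{N,G},Z_N)\Rightarrow(T_G,Z)$ under $Q$. Let $\phi_G$ be the characteristic function of $\Lambda_G$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives

$$\mathbb E\exp\big\{ir(T_G-(\Sigma h)_G)+h'Z-h'\Sigma h/2\big\}=\phi_G(r)$$

for all real $r$ and $h$. The left side is entire in $h$, so the identity holds for complex $h$. Let $e_G$ be the $G$th unit vector and take $h=i(v-re_G)$ with $v$ real. Then

$$\mathbb E\exp\{ir(T_G-Z_G)+iv'Z\}=\phi_G(r)e^{r^2\sigma_G^2/2}\cdot e^{-v'\Sigma v/2}.$$

Hence $K_G=Z_G-T_G$ is independent of the whole vector $Z$. The formula determines the joint limit, so the full sequence converges.

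**Step 3 (Choosing the winner).** Let $q=(q_G)$ be a continuous map from $\mathbb R^{\mathcal G}$ to the probability simplex. Draw $\widehat G$ with probabilities $q(Z_N)$, and report the sample modified for $\widehat G$. If more than $\varepsilon N$ observations are marked, which has vanishing probability, report honestly instead. This is an $\varepsilon$-understatement. Since $T_G$ has no atoms, its error probability under $Q$ is

$$\sum_G\mathbb E\big[q_G(Z_N)1\{T_{N,G}>0\}\big]+o(1)\ \to\ \sum_G\mathbb E\big[q_G(Z)1\{K_G<Z_G\}\big]=\sum_G\mathbb E\big[q_G(Z)F_G(Z_G)\big].$$

Continuous $q$ are dense, in $L^1$ of the law of $Z$, among measurable maps into the simplex. Approximating a map that selects a maximizer of $F_G(z_G)$ proves (3), and (4) follows.

**Step 4 (A monotone band).** We turn to part (2). Put $\rho_G=\psi_G-m(X)$, and define the bounded vector

$$M_G=\big(m(X)^2,\ \psi_G,\ m(X)\rho_G,\ (\rho_G\rho_{G'})_{G'\in\mathcal G}\big).$$

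It is uniformly Lipschitz in $Y$, and it does not depend on $Y$ when $D\ne G(X)$. Let $d_G=\|\bar M_G-\mathbb E_QM_G\|_1$. With a single uniform seed $U$, put $K_G=F_G^{-1}(U)$ and

$$L_N=\max_{G\in\mathcal G}\big\{\bar\psi_G-N^{-1/2}(K_G+d_G\log N)\big\}.$$

The $G$th term does not involve $Y_i$ if $D_i\ne G(X_i)$. Otherwise $\bar\psi_G$ increases in $Y_i$ with slope at least $1/N$, while the penalty has slope $O(N^{-3/2}\log N)$. So $L_N$ is monotone for large $N$.

**Step 5 (Validity).** Take any sequence $P_N\in\mathcal P$, and pass to a subsequence along which every $\mathbb E_{P_N}M_G$ converges. Let $\mathcal G_0$ contain the $G$ for which the limit is $\mathbb E_QM_G$. Since $W_G\le W^*$, an error requires

$$\sqrt N(\bar\psi_G-\mathbb E_{P_N}\psi_G)>K_G+d_G\log N$$

for some $G$. For $G\notin\mathcal G_0$, the right side diverges in probability and the left side is tight. For $G,G'\in\mathcal G_0$,

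$$\mathrm{Cov}_{P_N}(\psi_G,\psi_{G'})=\mathbb E_{P_N}[m^2+m\rho_G+m\rho_{G'}+\rho_G\rho_{G'}]-\mathbb E_{P_N}\psi_G\,\mathbb E_{P_N}\psi_{G'}\to\Sigma_{GG'}.$$

By the central limit theorem for bounded arrays, the limit superior of the error probability is at most

$$P\big(F_G^{-1}(U)\le Z_G\text{ for some }G\big)=P\big(U\le\max_GF_G(Z_G)\big)=\mathbb E\big[\max_GF_G(Z_G)\big]\le\alpha.$$

**Step 6 (Regularity).** We have $\mathbb E_{Q_G}M_G=\mathbb E_QM_G$. Along any local path through $Q_G$, therefore, $d_G=O_P(N^{-1/2})$, and every other policy in $\mathcal G$ is worse than $G$ by an amount bounded away from zero. So $L_N=\bar\psi_G-K_G/\sqrt N+o_P(N^{-1/2})$, and $\bar\psi_G$ is unbiased for the optimal welfare along the path. The limit is the law of $Z_G-K_G$. ∎

### A.3 The Key Lemma

Let $A_0,A_1,\dots,A_J$ partition $\mathcal X$, with $A_0$ possibly empty. Put $p_j=\mu(A_j)$ and $u=\sum_{j\ge1}p_j$. For a non-empty $\mathcal S\subseteq\{-1,1\}^J$, let

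$$w=\mathbb E\max_{g\in\mathcal S}\sum_{j=1}^J\sqrt{p_j}\,g_j\xi_j .$$

**Lemma A.2** (Coupling bound). *Let $t\in(0,1]$, and suppose that:*

*(i) $Np_jt^2\ge64\log(2J)$ for all $j\ge1$;*

*(ii) either $\varepsilon=1$ or $ut\le\varepsilon/10$;*

*(iii) $\mathcal M$ contains every $P\in\mathcal P$ with $X\sim\mu$ such that $\tau=1$ on $A_0$ and, for some $g\in\mathcal S$, $g_j\tau\ge t/7$ on $A_j$ for all $j\ge1$.*

*Then*

$$\ell_N(\varepsilon,\mathcal M)\ge\frac{w-4\sqrt u}{14\sqrt N}.$$

*Proof.* As in the method of two fuzzy hypotheses (Tsybakov, 2009), we compare two mixtures of sampling distributions. Ours are ordered by a coupling and need not be close in total variation.

**Step 1 (Construction).** Draw the design $(X_i,D_i)_{i=1}^N$ with $X_i\sim\mu$. Let $n_j$ be the number of observations in $A_j$, and call the design *balanced* if $n_j\le2Np_j$ for all $j\ge1$. Put $\omega_i=2D_i-1$, $r_j^2=1/(4Np_j)$ and $\chi=\Phi-1/2$. The function $\chi$ is odd.

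Independently of each other and of the design, draw $a_j\sim N(0,r_j^2)$ and $U_j,U_j'\sim N(0,2r_j^2)$ for $j\ge1$. Define

$$H=\max_{g\in\mathcal S}\sum_{j\ge1}p_jg_j\chi(a_j),$$

and let $\hat g$ be a maximizer, chosen as a function of $a$.

Suppose the design is balanced. Group the observations outside $A_0$ by cell and treatment. Independently for each group in cell $j$, draw a centered normal vector $(e_i)$ with covariance $I-2r_j^2\mathbf 1\mathbf 1'$. This matrix is positive semidefinite because $2r_j^2n_j\le1$. For $X_i\in A_j$, put

$$V_i=\omega_ia_j+U_j+e_i,\qquad V_i'=\begin{cases}V_i,&\omega_i=\hat g_j,\\ \omega_ia_j+U_j'+e_i-t,&\omega_i\ne\hat g_j.\end{cases}$$

These variables have two properties.

(a) Given the design, $V$ is centered normal and independent across cells, with $\mathrm{Cov}(V_i,V_k)=r_j^2+1\{i=k\}$ within cell $j$. Indeed, the covariance is $r_j^2+2r_j^2+1\{i=k\}-2r_j^2$ in the same arm, and $-r_j^2+2r_j^2$ in opposite arms.

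(b) Given the design and $a$, the $V_i'$ are independent normal with unit variance. In cell $j$ their mean is $\hat g_ja_j$ if $\omega_i=\hat g_j$, and $-\hat g_ja_j-t$ otherwise. Indeed, adding $U_j$ or $U_j'$ to a group restores the identity covariance, and different groups use different variables.

If the design is not balanced, draw $V$ and $V'$ directly from the conditional laws in (a) and (b). Both properties then hold for every design. Finally, set $Y_i=1\{V_i>0\}$ and $Y_i'=1\{V_i'>0\}$ outside $A_0$, and $Y_i=Y_i'=D_i$ on $A_0$.

**Step 2 (Two honest samples).** By (a), $V$ has the law of the vector with entries $b_j+\xi_i$ for $X_i\in A_j$, where the $b_j\sim N(0,r_j^2)$ are independent of each other, of the $\xi_i$ and of the design. Enlarge the probability space by drawing $b$ from its conditional law, in this representation, given $V$ and the design. Given $b$, the sample $(X_i,D_i,Y_i)$ is i.i.d. from a distribution $Q_b\in\mathcal P$ under which both arms have mean $\Phi(b_j)$ on $A_j$. Thus

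$$W^*(Q_b)=p_0+u/2+H_0,\qquad H_0=\sum_{j\ge1}p_j\chi(b_j).$$

By (b), given $a$, the sample $(X_i,D_i,Y_i')$ is i.i.d. from a distribution $P_a\in\mathcal P$. On $A_j$, the arm selected by $\hat g_j$ has mean $\Phi(\hat g_ja_j)$, and the other has mean $\Phi(-\hat g_ja_j-t)$. If $\max_j|a_j|\le t/4$, the difference is at least

$$\Phi(-t/4)-\Phi(-3t/4)\ge\varphi(3/4)\,t/2\ge t/7.$$

In that case $P_a\in\mathcal M$ and $W^*(P_a)=p_0+u/2+H$.

**Step 3 (The second sample understates the first).** Let $\mathcal E$ be the event on which the following four conditions hold: the design is balanced; $\max_j|a_j|\le t/4$; $\max_j|U_j-U_j'|\le t$; and at most $\varepsilon N$ observations outside $A_0$ have $0<V_i\le2t$.

By the Chernoff bound, the normal tail bound and (i), the probability that one of the first three conditions fails is at most

$$\sum_{j\ge1}\big(e^{-Np_j/3}+2e^{-Np_jt^2/8}+2e^{-Np_jt^2/2}\big)\le5J(2J)^{-8}<0.02.$$

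The fourth condition always holds if $\varepsilon=1$. Otherwise, each $V_i$ has conditional density at most $0.4$ given the design. By Markov's inequality and (ii), the condition fails with probability at most $0.8ut/\varepsilon\le0.08$. Hence $P(\mathcal E)\ge0.9$.

On $\mathcal E$ we have $V_i-2t\le V_i'\le V_i$. So $Y_i'\le Y_i$, and the two differ only if $0<V_i\le2t$. Report $\widetilde Y=Y'$ on $\mathcal E$ and $\widetilde Y=Y$ otherwise. Then (1) always holds. For each $b$, the conditional law of $\widetilde Y$ given $b$ and the first sample is an $\varepsilon$-understatement. An $\varepsilon$-robust band therefore satisfies $P(\widetilde L>W^*(Q_b))\le\alpha$, and the event

$$\mathcal A=\mathcal E\cap\{\widetilde L\le W^*(Q_b)\}$$

has probability at least $0.4$.

**Step 4 (Length).** Let $L'$ be the band computed from the second sample with the same seed. On $\mathcal A$ we have $L'=\widetilde L$, $P_a\in\mathcal M$ and $W^*(P_a)-L'\ge H-H_0$. Therefore

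$$\sup_{P\in\mathcal M}\mathbb E_P(W^*-L)_+\ge\mathbb E\big[1\{P_a\in\mathcal M\}(W^*(P_a)-L')_+\big]\ge\mathbb E[(H-H_0)1_{\mathcal A}].$$

We have $\mathbb E[H_0]=0\le\mathbb E[H]$. By (F3), each of $H$ and $H_0$ has standard deviation at most $\varphi(0)(\sum_jp_j^2r_j^2)^{1/2}\le0.2\sqrt{u/N}$. Then (F2) gives

$$\mathbb E[(H-H_0)1_{\mathcal A}]\ge0.4\,\mathbb E[H]-0.2\sqrt{u/N}. \tag{A.1}$$

**Step 5 (The mean of $H$).** Write $a_j=r_j\xi_j$ and $T=\max_{g\in\mathcal S}\sum_j\sqrt{p_j}g_j\xi_j$. The event $\mathcal F=\{\max_j|a_j|\le1/4\}$ has probability at least $0.98$. On it,

$$p_j|\chi(a_j)|\ge\varphi(1/4)\,p_j|a_j|\ge0.19\sqrt{p_j/N}\,|\xi_j|.$$

Condition on $(|\xi_j|)_j$ and apply (F1) to the signs. The conditional mean of $H$ is always non-negative, and on $\mathcal F$ it is at least that of $0.19\,T/\sqrt N$. Since $\mathrm{sd}(T)\le\sqrt u$ by (F3), (F2) yields

$$\mathbb E[H]\ge0.19\,\mathbb E[T1_{\mathcal F}]/\sqrt N\ge0.19\,(0.98w-\sqrt u/2)/\sqrt N.$$

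The right side of (A.1) is then at least $(0.074w-0.24\sqrt u)/\sqrt N$, which proves the lemma. ∎

### A.4 Proof of Theorem 2

**Step 1 (Upper bound).** Each $\widehat W_G$ is monotone and $\widehat{\mathcal R}_N$ does not involve outcomes, so $L$ is monotone. For any $P\in\mathcal P$, symmetrization and (F1) give

$$\mathbb E\sup_G(\widehat W_G-W_G)\le2\,\mathbb E\sup_G\frac1N\sum_i\zeta_i\Gamma_iG(X_i)\le\frac2\kappa\,\mathbb E\widehat{\mathcal R}_N .$$

Thus $\sup_G\widehat W_G-2\widehat{\mathcal R}_N/\kappa$ has mean at most $W^*$. Changing one observation changes it by at most $3/(\kappa N)$, so (F4) gives validity. If $G^*\in\mathcal G$, then

$$(W^*-L)_+\le|\widehat W_{G^*}-W^*|+2\widehat{\mathcal R}_N/\kappa+c_\alpha/\sqrt N.$$

Taking expectations proves part (1).

**Step 2 (Cell counts).** Let $p_j=\mu(A_j)$, $R=\max_jn_j/(Np_j)$ and $l=\log(2J)$. Since $l\le Np_j$,

$$\mathbb E\,e^{l\,n_j/(Np_j)}\le\exp\{Np_j(e^{l/(Np_j)}-1)\}\le e^{2l}.$$

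By Jensen's inequality,

$$\mathbb E[R]\le(\log J+2l)/l\le3. \tag{A.2}$$

**Step 3 (Lower bound).** Represent each $G\in\mathcal G$ by the sign vector $g$ with $G=(1+g_j)/2$ on $A_j$, and let $\mathcal S$ be the set of these vectors. By (F1) and (A.2),

$$\mathcal R_N(\mathcal G)\le\frac{1.26}{2N}\,\mathbb E\max_{g\in\mathcal S}\sum_j\sqrt{n_j}\,g_j\xi_j\le0.63\,\mathbb E[\sqrt R\,]\frac{w}{\sqrt N}\le\frac{2w}{\sqrt N}.$$

Write $\ell=\ell_N(1,\mathcal M(\mu,\mathcal G))$. Lemma A.1 gives $N^{-1/2}\le32\ell$. Lemma A.2, with $A_0=\emptyset$ and $t=u=\varepsilon=1$, gives

$$w/\sqrt N\le14\ell+4/\sqrt N\le142\,\ell. \tag{A.3}$$

Hence $\mathcal R_N(\mathcal G)+N^{-1/2}\le316\,\ell$. ∎

### A.5 Proof of Corollary 1

**Step 1 (Robust bands with $J$ cells).** Here $\mathcal R_N(\mathcal G)\le(2N)^{-1}\sum_j\mathbb E\sqrt{n_j}\le\frac12\sqrt{J/N}$ and $w=\sqrt J\,\mathbb E|\xi_1|$. Theorem 2(1) and (A.3) give $\ell_N(1,\mathcal M(\mu,\mathcal G))\asymp\sqrt{J/N}$.

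**Step 2 (Robust bands with upper sets).** We use the up-right matching theorem. Give $N$ independent uniform points of the unit square independent random signs, and match as many positive points as possible to distinct negative points above and to the right of them. The expected number of unmatched points has order $\sqrt N(\log N)^{3/4}$. The lower bound is due to Shor (1986), and the upper bound to Rhee and Talagrand (1988) and Leighton and Shor (1989). By Hall's theorem, the number of unmatched points is $2\sup_G\sum_i\zeta_iG(X_i)-\sum_i\zeta_i$. Hence

$$\mathcal R_N(\mathcal G)\asymp N^{-1/2}(\log N)^{3/4},$$

and Theorem 2(1) gives the upper bound.

Let $\mathcal G_k\subset\mathcal G$ contain the upper sets that are unions of squares of the $k\times k$ grid. For $G\in\mathcal G$, let $G^-\in\mathcal G_k$ be the union of the squares contained in $G$. If a square meets $G$, the next square diagonally above and to the right lies inside $G$. So each diagonal has at most one square that meets $G$ without lying in it, and $G\setminus G^-$ is covered by at most $2k$ squares.

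Take $k=\lfloor\sqrt{N/(64\log(2N))}\rfloor$. Theorem 2(2) and (A.2) then apply to $\mathcal G_k$, as grid lines are null sets. Moreover,

$$\mathcal R_N(\mathcal G_k)\ge\mathcal R_N(\mathcal G)-\frac{2k}N\,\mathbb E\max_jn_j\ge\mathcal R_N(\mathcal G)-\frac6k.$$

Since $1/k=O(\sqrt{\log N/N})=o(\mathcal R_N(\mathcal G))$ and $\mathcal M(\mu,\mathcal G_k)\subseteq\mathcal M(\mu,\mathcal G)$, the lower bound follows.

**Step 3 (Unrestricted bands).** This is the usual fast-rate argument (e.g., Massart and Nédélec, 2006). Let $\widehat G$ maximize estimated welfare over a finite class $\mathcal H$ on the first $n=\lfloor N/2\rfloor$ observations. Report Hoeffding's lower bound for $W_{\widehat G}$ from the rest. This band is valid, and its length is at most $\mathbb E[W^*-W_{\widehat G}]+O(N^{-1/2})$.

Put $f_G=\Gamma\,(G^*(X)-G(X))$, so that $\mathbb E f_G=W^*-W_G$. If $|\tau|\ge1/7$, then $\mathbb E f_G^2\le(14/\kappa)\mathbb E f_G$. Let $\beta=\kappa/28$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives $\mathbb E\,e^{-\beta f_G}\le e^{-\beta\mathbb E f_G/2}$. Writing $\bar f_G$ for the average over the first $n$ observations, Jensen's inequality gives

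$$\mathbb E\max_{G\in\mathcal H}\big(\tfrac12\mathbb E f_G-\bar f_G\big)\le\frac{\log|\mathcal H|}{n\beta}.$$

As $\widehat G$ minimizes $\bar f_G$,

$$\mathbb E[W^*-W_{\widehat G}]\le2\min_{G\in\mathcal H}(W^*-W_G)+\frac{2\log|\mathcal H|}{n\beta}.$$

For part (1), take all $2^J$ policies. For part (2), take $\mathcal H=\mathcal G_k$ with $k=\lceil\sqrt N\rceil$. Then $|\mathcal H|\le4^k$, and the minimum is at most $2/k$ by Step 2. Lemma A.1 gives the matching lower bound. ∎

### A.6 Proof of Theorem 3

Write $\widehat W=\max_G\widehat W_G=\widehat W_\emptyset+\sum_j(\widehat\theta_j)_+$. Tildes denote quantities computed from the reported outcomes.

**Step 1 (Removing the understatement).** Under (1), the reported value of $\widehat W$ is at most the true one, the $\nu_j$ are unchanged, and $\sum_j|\widetilde\theta_j-\widehat\theta_j|\le\varepsilon/\kappa$. Each term of $B_\lambda$ is $\lambda$-Lipschitz in $\widehat\theta_j$ and non-increasing in $\lambda$. Hence $\widetilde B_\lambda+\lambda\varepsilon/\kappa\ge B_\lambda\ge B_1$ for all $\lambda\in[0,1]$, and

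$$\widetilde L_\varepsilon\le\widehat W-B_1-c_\alpha/\sqrt N. \tag{A.4}$$

The right side depends only on the true sample.

**Step 2 (Coverage).** Let $\mathbb E_X$ denote expectation given the covariates. Conditionally, $\widehat\theta_j$ has mean $\theta_j=\widehat p_j\tau(j)$ and variance at most $\nu_j^2$. For a non-empty cell,

$$\mathbb E_X(\widehat\theta_j)_+-(\theta_j)_+=\frac{\mathbb E_X|\widehat\theta_j|-|\theta_j|}2\le\frac{\sqrt{\theta_j^2+\nu_j^2}-|\theta_j|}2\le\frac{\nu_j^2}{2\nu_j+|\theta_j|}\le\mathbb E_X\frac{\nu_j^2}{\nu_j+|\widehat\theta_j|}.$$

The last step uses Jensen's inequality and $\mathbb E_X|\widehat\theta_j|\le|\theta_j|+\nu_j$. Summing over cells gives

$$\mathbb E_X[\widehat W-B_1]\le\frac1N\sum_i\max_dm(d,X_i).$$

Changing one pair $(D_i,Y_i)$ changes $\widehat W$ by at most $1/(\kappa N)$ and $B_1$ by at most $2/(\kappa N)$. Apply (F4) with $\beta=\alpha/2$ twice, first conditionally to $\widehat W-B_1$ and then to the average on the right. With probability at least $1-\alpha$,

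$$\widehat W-B_1\le W^*+(3/\kappa+1)\sqrt{\log(2/\alpha)/(2N)}\le W^*+c_\alpha/\sqrt N.$$

Together with (A.4), this proves $\varepsilon$-robustness.

**Step 3 (Length).** For any fixed $\lambda\in(0,1]$,

$$(W^*-L_\varepsilon)_+\le|\widehat W_{G^*}-W^*|+B_\lambda+\lambda\varepsilon/\kappa+c_\alpha/\sqrt N.$$

Since $\nu_j+\lambda|\theta_j|\le(\nu_j+\lambda|\widehat\theta_j|)(1+|\widehat\theta_j-\theta_j|/\nu_j)$,

$$\mathbb E_X\frac{\nu_j^2}{\nu_j+\lambda|\widehat\theta_j|}\le\frac{2\nu_j^2}{\nu_j+\lambda|\theta_j|}\le\min\Big\{2\nu_j,\ \frac4{\kappa N\lambda|\tau(j)|}\Big\}.$$

Fix $t>0$. Use the first bound for cells with $|\tau(j)|<t$ and the second for the others. Jensen's inequality, the Cauchy–Schwarz inequality and Assumption 2.2 give

$$\mathbb E[B_\lambda]+\lambda\varepsilon/\kappa\lesssim\sqrt{J/N}\,t^{\delta/2}+\frac J{N\lambda t}+\lambda\varepsilon.$$

Choose

$$t=\max\big\{\varepsilon^{1/(1+\delta)},\,(J/N)^{1/(2+\delta)}\big\},\qquad\lambda=\sqrt{J/N}\;t^{-1-\delta/2}.$$

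Then $\lambda\le1$, and each of the three terms is at most $\sqrt{J/N}\,t^{\delta/2}$. This proves part (1). In the range of part (2), with $C\ge1$, we have $t=\varepsilon^{1/(1+\delta)}$, which gives the upper bound in (7).

**Step 4 (Lower bound).** Put $t=(\varepsilon/10)^{1/(1+\delta)}$ and $u=(t/7)^\delta$. Apply Lemma A.2 with $A_0=\{J\}$ of mass $1-u$, the other $J-1$ points as cells of equal mass, and $\mathcal S=\{-1,1\}^{J-1}$.

Condition (i) holds if $t^{2+\delta}\ge64\cdot7^\delta J\log(2J)/N$. This is the assumed lower bound on $\varepsilon$, for a large enough $C$. Condition (ii) holds because $ut\le t^{1+\delta}=\varepsilon/10$. Any distribution described in (iii) has $P(|\tau|<x)=0$ for $x\le t/7$, and $P(|\tau|<x)\le u\le(x/\eta)^\delta$ for $t/7<x<\eta$. Assumption 2.2 is trivial for $x\ge\eta$, so the distribution lies in $\mathcal M(\delta,\eta)$.

Here $w=\sqrt{u(J-1)}\,\mathbb E|\xi_1|\ge\sqrt{uJ}/2$. Write $\ell=\ell_N(\varepsilon,\mathcal M(\delta,\eta))$. Lemmas A.1 and A.2 give

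$$N^{-1/2}\le32\,\ell,\qquad \tfrac12\sqrt{uJ/N}\le14\,\ell+4/\sqrt N\le142\,\ell.$$

Since $\sqrt u\asymp\varepsilon^{\delta/(2+2\delta)}$, the lower bound in (7) follows. ∎
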